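\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\xb}{\bar{\bm x}}

\title{Topological Chaos in Wilson-Cowan Networks\\ with Slow Homeostatic Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Homeostatic plasticity is meant to hold firing rates at a set point, yet simulations by Nicola, Hellyer, Campbell and Clopath indicate that it can make Wilson-Cowan networks chaotic. Their exact network results concern linear stability and require constant row sums. Here we prove that chaos occurs, and we remove the row sum condition. We take the logistic transfer function, any set point $0<p<1/2$ and any strongly connected excitatory network. We assume that the ratio of the excitatory to the inhibitory time constant lies below an explicit number $\tau^*(p)$ and avoids a finite set, which is empty for constant row sums. Then, for all sufficiently slow plasticity, an open set of coupling strengths produces a topological horseshoe close to the set point. For a single node, $\tau^*(p)$ is the sharp threshold for chaos of arbitrarily small amplitude. For constant row sums, an explicit inequality on the eigenvalues guarantees that the synchronous horseshoe is transversally stable, and the reverse inequality makes it unstable. We also bound the stability threshold of the set point and show that, among connected symmetric networks of equal spectral radius, those with constant row sums are exactly the least stable. The horseshoes are not shown to be attractors.

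\section{Introduction}

Neural circuits keep their activity within a working range by adjusting their synapses. One such mechanism strengthens inhibition when excitatory cells fire above a target rate and weakens it when they fire below that rate \cite{Vogels}. This rule has been added to networks of Wilson-Cowan nodes \cite{WC} in order to model whole-brain activity \cite{Hellyer}.

Nicola, Hellyer, Campbell and Clopath \cite{NHCC} found that the rule can itself generate complex dynamics. Their main analytical result is the Hopf bifurcation curve of a single node, which carries over to networks with constant row sums and real spectrum. For unequal row sums they give an approximation. Beyond the Hopf curve they report chaos and chaotic synchronization, on numerical evidence. Later work computed master stability functions numerically \cite{NC} and analyzed the Hopf curves that arise from complex eigenvalues and delays \cite{ACR}. Both studies keep the row sum condition. We know of no earlier proof of chaos for this model, even with one node.

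In this work we give such a proof for every strongly connected network, with a logistic transfer function and a set point $p<1/2$ (Theorems \ref{thSN} and \ref{thFN}). The plasticity must be slow, and the two coupling strengths must lie in a suitable open set. The ratio of the excitatory and inhibitory time constants must lie below an explicit bound and avoid finitely many values. For constant row sums we find when the resulting chaotic solutions are stable against desynchronization (Theorem \ref{thSync}). Finally, we replace the approximate Hopf curve for unequal row sums by rigorous bounds (Theorem \ref{thStab}).

The chaos comes from slow drift past a homoclinic loop of the fast variables. This mechanism is due to Terman \cite{Terman}, who used it to obtain shift dynamics in models of bursting. Our task is to show that it operates in the homeostatic network, whatever the connectivity. To do so we work near a degenerate equilibrium at which the loop can be computed. Chaos is known near generic triple zero eigenvalues \cite{IR}, and in fast-slow systems that drift through Bogdanov-Takens folds \cite{Chiba}. Neither result applies here, because homeostasis permits only one equilibrium and the slow drift vanishes at it. We also use the Melnikov method for slowly varying oscillators \cite{WH} and the idea of covering relations \cite{ZG}.

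\section{Materials and Methods}

\subsection{The Network Equations}
With time measured in units of the inhibitory time constant, the model of \cite{NHCC} is
\begin{equation}\label{net}
\begin{aligned}
\tau_1E_k'&=-E_k+\phi\Big(W^E\sum_{l=1}^NL_{kl}E_l-W^I_kI_k\Big),\\
I_k'&=-I_k+\phi(\theta E_k),\\
\tau_2{W^I_k}'&=I_k(E_k-p),\qquad k=1,\dots,N.
\end{aligned}
\end{equation}
Throughout, $\phi(x)=1/(1+\exp(-ax))$, the constants $a,\tau_1,\tau_2,\theta,W^E$ are positive, and $0<p<1/2$. The matrix $L$ is nonnegative and irreducible, which means that the network is strongly connected. Its spectral radius is $\rho$, and $S$ is the diagonal matrix of its row sums. The single node is the case $N=1$, $L=1$.

We use the abbreviations
\[
g=ap(1-p),\quad w=gW^E,\quad \ell=(1-p)\ln\frac{1-p}{p},\quad
d=\frac{g\,\phi(\theta p)^2}{\tau_2},\quad
\kappa=\frac{\theta p\,\phi'(\theta p)}{\phi(\theta p)}=\frac{a\theta p}{1+\exp(a\theta p)}.
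\]
As $\theta$ grows from $0$, the number $\kappa$ rises with positive derivative until it reaches its maximum $\kappa^*\approx0.2785$, the root of $\kappa\exp(1+\kappa)=1$. The bound on the time constants is
\begin{equation}\label{taustar}
\tau^*(p)=\frac{\kappa^*}{1-\kappa^*}\Big(1+(1-p)\ln\frac{1-p}{p}\Big).
\end{equation}
For instance, $\tau^*(0.2)\approx0.814$, and $\tau^*(p)>1$ for $p\le0.136$. Also $\tau^*(p)\to\infty$ as $p\to0$.

The only equilibrium $\xb$ has $E_k=p$, $I_k=\bar I=\phi(\theta p)$ and $W_k^I=\bar W^I_k=p(wS_{kk}+\ell)/(g\bar I)>0$. We move it to the origin by setting
\[
e=E-p,\qquad j=\frac{I-\bar I}{\theta\phi'(\theta p)},\qquad q=g\bar I\,(W^I-\bar W^I).
\]
Products of vectors are taken componentwise, and a scalar added to a matrix stands for a multiple of the identity. With $B=\kappa(\ell+wS)$ and $h=wLe-Bj-q(1+\kappa j/p)$, the equations become
\begin{equation}\label{shift}
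\tau_1e'=-e+h+c_1h^2+O(|h|^3),\quad
j'=-j+e-c_2e^2+O(|e|^3),\quad
q'=d\,(1+\kappa j/p)\,e.
\end{equation}
Here $c_1=\phi''(\phi^{-1}(p))/(2g^2)$ and $c_2=-\theta\phi''(\theta p)/(2\phi'(\theta p))$. Both are positive, since $\phi^{-1}(p)<0<\theta p$. In (\ref{shift}) we treat $d$ as an independent parameter, so that $d=0$ describes frozen weights. Put
\[
K=1+B-wL,\qquad C=1+\tau_1-wL,\qquad Q(\lambda)=\tau_1\lambda^2+C\lambda+K.
\]
The linearization of (\ref{shift}) is $e=j+j'$, $\tau_1j''+Cj'+Kj=-q$, $q'=de$. Its eigenvalues are therefore the roots of
\begin{equation}\label{char}
\det\big(\tau_1\lambda^3+C\lambda^2+(K+d)\lambda+d\big)=0.
\end{equation}

\subsection{The Dominant Mode}
The connectivity enters through the Perron-Frobenius eigenvalue $\Lambda(\kappa)$ of $L-\kappa S$. This eigenvalue is real and simple, hence analytic in $\kappa$, and all other eigenvalues have smaller real part. Let $u$ and $v$ be positive left and right eigenvectors, analytic in $\kappa$, with $u^Tv=1$. Then $\Lambda(0)=\rho$, $\Lambda(1)=0$ and $\Lambda'=-u^TSv<0$. In particular $\Lambda>0$ on $[0,1)$. Define
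\[
F(\kappa,w)=1+\kappa\ell-w\Lambda(\kappa),\qquad
w_0(\kappa)=\frac{1+\kappa\ell}{\Lambda(\kappa)},\qquad
T(\kappa)=\kappa\big(\ell-w_0(\kappa)\Lambda'(\kappa)\big).
\]
We have $Kv=Fv$ and $u^TK=Fu^T$. At $w=w_0(\kappa)$ we have $F=0$ and $u^TBv=\kappa F_\kappa=T(\kappa)$. There the restriction $K_\perp$ of $K$ to $u^\perp$ has all its eigenvalues in the open right half-plane.

With $\tilde\kappa=\kappa/(1+\lambda)$,
\begin{equation}\label{Qfac}
Q(\lambda)=(1+\lambda)\big[\tau_1\lambda+1+\tilde\kappa\ell-w(L-\tilde\kappa S)\big].
\end{equation}
Hence, for $\lambda$ near $0$ and $w$ near $w_0(\kappa)$, $\det Q(\lambda)$ is a nonvanishing analytic multiple of
\begin{equation}\label{f}
f(\lambda)=\tau_1\lambda+F(\tilde\kappa,w),\qquad\text{where}\quad f(0)=F,\quad f'(0)=\tau_1-\kappa F_\kappa .
\end{equation}
So $\det Q$ has a multiple root at zero when $w=w_0(\kappa)$ and $\tau_1=T(\kappa)$.

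\subsection{A Criterion for Chaos}
By a \emph{horseshoe} we mean a topological one. It is a compact invariant set with a cross-section whose return map is semiconjugate onto the shift on all two-sided sequences of $0$s and $1$s without consecutive $1$s. We also require every periodic sequence to come from a periodic orbit. A horseshoe thus contains infinitely many periodic orbits. By Abramov's formula and the variational principle, its topological entropy is at least $\ln\frac{1+\sqrt5}{2}$ divided by the longest return time. The definition is unchanged by time reversal.

We will reduce the network to the system
\begin{equation}\label{jerk}
\dot x=y,\qquad \dot y=x^2-z-\alpha_0y,\qquad \dot z=\delta(x-c).
\end{equation}
For $c=0$ this is a rescaled form of a flow in which Sprott found chaos numerically \cite{Sprott}. We work near $c=1$. Write $J$ for the vector field of (\ref{jerk}).

\begin{proposition}\label{prJerk}
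There are $\alpha_0,\delta,c>0$ and a compact set $\mathcal K\subset\mathbb R^3$ with the following property. Let $n\ge0$, and let $G$ be an $n\times n$ matrix with $\langle G\chi,\chi\rangle>0$ for $\chi\ne0$. On a neighbourhood of $\mathcal K\times\{|\chi|\le2\}$, consider a $C^1$ system
\begin{equation}\label{pert}
(\dot x,\dot y,\dot z)=J(x,y,z)+\Xi_1(x,y,z,\chi),\qquad
\dot\chi=\varepsilon\big(-G\chi+\Xi_2(x,y,z,\chi)\big),
\end{equation}
where $\varepsilon\neq0$ has either sign. If $|\varepsilon|$, $\sup|\Xi_1|$ and $\sup|\Xi_2|$ are small enough, depending on $G$, then (\ref{pert}) has a horseshoe in $\mathcal K\times\{|\chi|\le2\}$. Its return times are bounded by an absolute constant.
\end{proposition}

\begin{proposition}\label{prRed}
Let $0<\kappa_0<\kappa^*$ satisfy $T(\kappa_0)=\tau_1$ and $T'(\kappa_0)\ne0$. Suppose that at $(w,\kappa)=(w_0(\kappa_0),\kappa_0)$ the only root of $\det Q$ on the imaginary axis is zero, with multiplicity two. Then for every sufficiently large $\tau_2$ there is a nonempty open set of $(\theta,W^E)$ for which (\ref{net}) has a horseshoe. The horseshoe lies within $O(\tau_2^{-2/3})$ of $\xb$, and its entropy is at least a positive constant times $\tau_2^{-1/3}$. As $\tau_2\to\infty$, the open set shrinks to a point at which $(w,\kappa)=(w_0(\kappa_0),\kappa_0)$.
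\end{proposition}

Since the horseshoe is close to $\xb$, all activities on it lie in $(0,1)$ and all weights are positive.

The two propositions are proved in Supplementary Sections S1 and S2. Section \ref{secSN} applies them to the single node. Section \ref{secDN} treats synchronization in the dual node and in other networks with constant row sums. Section \ref{secFN} treats general networks.

\section{Single Node Analysis}\label{secSN}

\subsection{Local Analysis}
For one node, $\Lambda=1-\kappa$ and (\ref{char}) is a cubic. By the Routh-Hurwitz criterion, $\xb$ is stable if $C>0$ and $C(K+d)>\tau_1d$. It is unstable if either inequality is strictly reversed. Let $w_H$ be the smaller root of
\begin{equation}\label{hopf}
(1+\tau_1-w)\big(1+\kappa\ell+d-(1-\kappa)w\big)=\tau_1d .
\end{equation}
The left side is convex in $w$, exceeds $\tau_1d$ at $w=1$ and vanishes at $w=1+\tau_1$. Thus $1<w_H<1+\tau_1$, and $\xb$ is stable for $w<w_H$ and unstable for $w>w_H$. The curve $W^E=w_H/g$ is the Hopf curve of \cite{NHCC}.

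With the weight frozen, the $(E,I)$ subsystem has characteristic polynomial $Q$. Both $C$ and $K$ vanish at
\begin{equation}\label{BT}
w=1+\tau_1,\qquad \kappa=\kappa_0=\frac{\tau_1}{1+\ell+\tau_1},
\end{equation}
and $\kappa_0<\kappa^*$ exactly when $\tau_1<\tau^*(p)$. For the same $w$ and slightly larger $\kappa$, the roots of $Q$ are purely imaginary. The statement in Section 3.3 of the first arXiv version of \cite{NHCC}, that this subsystem never has complex eigenvalues, therefore needs correction.

\subsection{Chaos Near the Set Point}

\begin{theorem}\label{thSN}
Consider the single node.
\begin{enumerate}
\item[(a)] Let $\tau_1<\tau^*(p)$. For every sufficiently large $\tau_2$ there is a nonempty open set of $(\theta,W^E)$ for which the node has a horseshoe within $O(\tau_2^{-2/3})$ of $\xb$. On these sets, $(w,\kappa)$ tends to (\ref{BT}) as $\tau_2\to\infty$.
\item[(b)] Let $\tau_1>\tau^*(p)$. For each compact set of $(\theta,W^E)$ in $(0,\infty)^2$ there is $\epsilon>0$ such that, for these parameters and all $\tau_2\ge1$, every compact invariant set within $\epsilon$ of $\xb$ has zero entropy.
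\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $T(\kappa)=\kappa(1+\ell)/(1-\kappa)$, so $T'>0$. At (\ref{BT}) we have $T(\kappa_0)=\tau_1$, $w=w_0(\kappa_0)$ and $Q=\tau_1\lambda^2$. Proposition \ref{prRed} applies.

(b) After adding $d=0$, the parameters of (\ref{shift}) range over a compact set. Suppose that all three roots of (\ref{char}) lie on the imaginary axis. Then $d=0$, $C=0$ and $K\ge0$. This gives $\kappa^*(1+\ell+\tau_1)\ge\tau_1$, contrary to $\tau_1>\tau^*(p)$.

So at each parameter point the center manifold has dimension at most two. For nearby parameters it contains every compact invariant set in a fixed neighbourhood of the origin \cite{Van}. After a cutoff, its flow extends to a flow on a sphere, and continuous flows on compact surfaces have zero entropy \cite{Young}. A finite cover of the parameter set gives $\epsilon$.
\end{proof}

A node with a frozen weight is planar and has zero entropy. The chaos in (a) is therefore caused by homeostasis, and it survives however slow the homeostasis is.

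\section{The Dual Node and Other Synchronous Networks}\label{secDN}

Suppose that all row sums of $L$ equal one. The states in which all nodes agree form an invariant subspace, on which (\ref{net}) is the single node. This subspace contains the horseshoe of Theorem \ref{thSN}(a). Its transverse stability is governed by
\[
\Phi(r)=(1+\tau_1)(1-\re r)\,|1-r|^2-\tau_1(\im r)^2 .
\]

\begin{theorem}\label{thSync}
Let $L$ have unit row sums, and take the parameters of Theorem \ref{thSN}(a) with $\tau_2$ sufficiently large.
\begin{enumerate}
\item[(a)] Suppose that $\Phi(r)>0$ for every eigenvalue $r\ne1$ of $L$. Then the differences between nodes decay exponentially for as long as a solution stays in a certain ball about $\xb$, whose radius does not depend on $\tau_2$. All transverse Lyapunov exponents of the synchronous horseshoe are negative.
\item[(b)] If $\Phi(r)<0$ for some eigenvalue, then every orbit of that horseshoe has a positive transverse Lyapunov exponent.
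\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta=(\tilde e,\tilde j)$ and $\tilde q$ be the classes of $(e,j)$ and $q$ modulo synchronous vectors. Suppose that the state is within $\epsilon$ of the origin and that $(\theta,w,d)$ is within $\epsilon$ of its limit. We compare the state with its orthogonal projection on the synchronous subspace. The mean value theorem gives
\[
\Delta'=\mathcal A\Delta+\mathcal B\tilde q+O(\epsilon)(|\Delta|+|\tilde q|),\qquad
\tilde q'=d\big(\tilde e+O(\epsilon)|\Delta|\big),
\]
where $\mathcal A$ and $\mathcal B$ come from the linearization at (\ref{BT}). The transverse variational equation has the same form.

At (\ref{BT}) we have $K=C=(1+\tau_1)(1-L)$. The eigenvalues of $\mathcal A$ thus solve
\[
\omega\lambda^2+\lambda+1=0,\qquad \omega=\frac{\tau_1}{(1+\tau_1)(1-r)},\qquad r\neq1 .
\]
Here $\re\omega>0$ and $1/\lambda=-\frac12\pm(\frac14-\omega)^{1/2}$. Both roots have negative real part when $|\frac14-\omega|<\frac14+\re\omega$. This is equivalent to $(\im\omega)^2<\re\omega$, and hence to $\Phi(r)>0$. If $\Phi(r)<0$, one root has positive real part.

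(a) Put $\hat\Delta=\Delta+\mathcal A^{-1}\mathcal B\tilde q$, and let $\tilde K$ be the map induced by $K$ on the quotient. Then
\[
\hat\Delta'=\mathcal A\hat\Delta+O(\epsilon)(|\hat\Delta|+|\tilde q|),\qquad
\tilde q'=d\big(-\tilde K^{-1}\tilde q+O(|\hat\Delta|)+O(\epsilon)|\tilde q|\big).
\]
Both $\mathcal A$ and $-\tilde K^{-1}$ are stable, so we can choose inner products in which they are negative definite. Let $\mathcal V=M|\hat\Delta|^2+|\tilde q|^2/d$ with $M\ge1$. For some $c_0>0$,
\[
\mathcal V'\le-c_0M|\hat\Delta|^2-c_0|\tilde q|^2+O(|\hat\Delta||\tilde q|)+O(M\epsilon)(|\hat\Delta|^2+|\tilde q|^2).
\]
Taking $M$ large and then $\epsilon$ small gives $\mathcal V'\le-\frac12c_0d\,\mathcal V$.

(b) As $\tau_2\to\infty$, the coefficients of the transverse variational equation converge uniformly in time to a constant matrix with an eigenvalue of positive real part. Choose $\lambda_0>0$ below that real part and different from the real part of every eigenvalue. The limit system shifted by $-\lambda_0$ has an exponential dichotomy with a nontrivial unstable space. Dichotomies persist under uniformly small perturbations \cite{Coppel}, so some solution grows faster than $\exp(\lambda_0t)$.
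\end{proof}

Condition (a) holds whenever the spectrum is real. This includes the dual node, for which $r=-1$. For a one-way ring of $N$ nodes the condition reads
\[
\cot^2(\pi/N)<2+2/\tau_1 .
\]
Small rings are thus transversally stable and large rings are not. The same pattern was found numerically, at other parameter values, in \cite{NC}.

\section{The Fully Coupled $N$-Node System}\label{secFN}

With unequal row sums the synchronous subspace is no longer invariant. Moreover $L$ and $S$ do not commute, so diagonalizing $L$ does not split (\ref{char}) into cubics. We use the function $\Lambda$ in place of the spectrum of $L$.

\subsection{Local Stability Analysis of the Set Point}

\begin{theorem}\label{thStab}
The following statements hold for all $\tau_1,\tau_2,\theta>0$.
\begin{enumerate}
\item[(a)] The equilibrium $\xb$ is exponentially stable if $w\rho\le1$. It is unstable if $w\Lambda(\kappa)\ge1+\kappa\ell+2\sqrt{\tau_1d}$.
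\item[(b)] If $L$ is symmetric, then $\xb$ is exponentially stable for $w<w_L$, where $w_L$ is the smaller root of
\begin{equation}\label{wL}
(1+\tau_1-w\rho)\big(1+\kappa\ell+d-w\Lambda(\kappa)\big)=\tau_1d .
\end{equation}
Furthermore $w_L\ge w_H/\rho$, with equality exactly when the row sums are constant. In that case $\xb$ is unstable for all $w>w_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Zero is not a root of (\ref{char}). Suppose that $\lambda$ is a root with $\re\lambda\ge0$ and null vector $\psi$. Dividing by $\lambda(1+\lambda)$ gives
\[
w(L\psi)_k=m_k\psi_k,\qquad m_k=1+\tau_1\lambda+\frac d\lambda+\frac{B_{kk}}{1+\lambda},\qquad \re m_k>1 .
\]
Hence $wL|\psi|\ge(\min_k|m_k|)\,|\psi|$ componentwise, which forces $w\rho>1$.

By (\ref{Qfac}), a number $\lambda>0$ solves (\ref{char}) if $\tau_1\lambda+d/\lambda+F(\kappa/(1+\lambda),w)=0$. This expression tends to infinity with $\lambda$. Since $F_\kappa>0$, its value at $\lambda=\sqrt{d/\tau_1}$ is at most $2\sqrt{\tau_1d}+F(\kappa,w)$, which is nonpositive under the stated condition. So there is a positive root.

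(b) For $w<w_L$ both factors in (\ref{wL}) are positive and their product exceeds $\tau_1d$. These factors are the smallest eigenvalues of the symmetric matrices $C$ and $K+d$. A root of (\ref{char}) with unit null vector $\psi$ satisfies
\[
\tau_1\lambda^3+(\psi^*C\psi)\lambda^2+\big(\psi^*(K+d)\psi\big)\lambda+d=0 .
\]
This real cubic meets the Routh-Hurwitz conditions, so $\re\lambda<0$.

Next, take the Perron vector $v$ of $L-\kappa S$ to have unit length. Then
\[
\Lambda(\kappa)=(1-\kappa)\,v^TLv-\frac\kappa2\sum_{k,l}L_{kl}(v_k-v_l)^2\le(1-\kappa)\rho .
\]
Equality holds exactly when $v$ is constant and is a Perron vector of $L$, that is, when the row sums are constant. Comparing (\ref{wL}) with (\ref{hopf}) gives the inequality for $w_L$ and its equality case. For constant row sums, instability is inherited from the single node.
\end{proof}

For constant row sums, stability for $w\rho<1$ is Theorem 3.1 of \cite{ACR}, and (b) gives the Hopf curve of \cite{NHCC}. For every other symmetric network, (b) shows that the set point stays stable strictly beyond the single-node curve $W^E\rho=w_H/g$.

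The bounds also meet in the limit of slow plasticity. If $L$ is symmetric and $w_0(\kappa)\rho\le1+\tau_1$, then $w_L$ and the instability bound in (a) both tend to $w_0(\kappa)$ as $\tau_2\to\infty$. The limiting threshold is then exactly
\[
W^E=\frac{1+\kappa\ell}{g\,\lambda_{\max}(L-\kappa S)} .
\]

In the 66-node network of \cite{NHCC}, deleting a node either raised the Hopf curve or barely moved it. This is not a general law. Attach a third node to one member of the dual node by a reciprocal link of small weight $\epsilon$. Then $\rho=\sqrt{1+\epsilon^2}$, and first-order perturbation gives $\Lambda=1-\kappa-\kappa\epsilon/2+O(\epsilon^2)$. At $w=w_H$ both factors in (\ref{wL}) are positive, with product
\[
\tau_1d+\tfrac12(1+\tau_1-w_H)w_H\kappa\epsilon+O(\epsilon^2)>\tau_1d .
\]
So $w_L>w_H$. For $w_H<w<w_L$ the three-node network is stable, and deleting the third node makes it unstable.

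\subsection{Chaos for Every Strongly Connected Network}

\begin{theorem}\label{thFN}
For every nonnegative irreducible $L$ and every $0<p<1/2$ there is a finite set $\mathcal E$, empty if the row sums are constant, with the following property. Let $0<\tau_1<\tau^*(p)$ and $\tau_1\notin\mathcal E$. Then for every sufficiently large $\tau_2$ there is a nonempty open set of $(\theta,W^E)$ for which (\ref{net}) has a horseshoe. The horseshoe lies within $O(\tau_2^{-2/3})$ of $\xb$, and its entropy is at least a positive constant times $\tau_2^{-1/3}$.
\end{theorem}

\begin{proof}
A constant row sum can be absorbed into $W^E$, and the synchronous subspace then contains the single-node horseshoe. For general $L$ we verify the hypotheses of Proposition \ref{prRed}.

The dominant eigenvalue of a matrix with nonnegative off-diagonal entries is a convex function of its diagonal \cite{Cohen}. Hence $\Lambda$ is convex, and $0=\Lambda(1)\ge\Lambda(\kappa)+(1-\kappa)\Lambda'(\kappa)$. It follows that
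\[
T(\kappa)\ge\kappa\ell+\frac{\kappa(1+\kappa\ell)}{1-\kappa}=\frac{\kappa(1+\ell)}{1-\kappa}.
\]
Thus $T(0)=0$ and $T(\kappa^*)\ge\tau^*(p)$, so $T(\kappa_0)=\tau_1$ for some $\kappa_0\in(0,\kappa^*)$. It remains to show that the other two hypotheses fail for only finitely many $\kappa_0$.

For $0<\kappa<1$, set $w=w_0(\kappa)$ and $\tau_1=T(\kappa)$. By (\ref{f}), $\det Q=\lambda^2\Pi_\kappa(\lambda)$, where $\Pi_\kappa$ is a real polynomial of degree $2N-2$ with coefficients analytic in $\kappa$. We locate its roots as $\kappa\to0$. In this limit $B=O(\kappa)$, $T/\kappa\to T'(0)>0$ and $K\to1-L/\rho$.

Write $Q=(1+\lambda)K+\lambda(T\lambda+T-B)$. The matrix $K$ is singular with adjugate $(\det K_\perp)\,vu^T$, and $u^TBv=T$. Expanding the determinant gives
\[
\det Q=T\,(\det K_\perp)\,\lambda^2(1+\lambda)^{N-1}+O(\kappa^2),
\]
locally uniformly in $\lambda$. Since $\det K_\perp$ has a nonzero limit, $N-1$ roots of $\Pi_\kappa$ tend to $-1$.

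Also $T\,Q(\nu/T)\to\nu(\nu+1-L/\rho)$. For the other $N-1$ roots, $T\lambda$ therefore tends to the numbers $r/\rho-1$, where $r\ne\rho$ runs over the eigenvalues of $L$. These numbers have negative real part. So for small $\kappa$ all roots of $\Pi_\kappa$ lie in the open left half-plane.

Now multiply $T'(\kappa)$ by the resultant of $\Pi_\kappa(\lambda)$ and $\Pi_\kappa(-\lambda)$. The product is analytic on $(0,1)$ and nonzero for small $\kappa$, so it has finitely many zeros in $(0,\kappa^*]$. Away from these zeros, $T'\ne0$ and $\Pi_\kappa$ has no root on the imaginary axis. We take $\mathcal E$ to be the image of the zeros under $T$.
\end{proof}

Every node takes part in the chaos. Section S2 shows that, to leading order, $E_k-p$ is a common chaotic signal multiplied by the positive number $v_k$.

\section{Discussion}

We have proved that slow inhibitory homeostasis produces horseshoes in single nodes and in all strongly connected networks, under the conditions of Theorems \ref{thSN} and \ref{thFN}. Two facts make the connectivity almost irrelevant. Convexity of $\Lambda$ ensures that a network reaches the degenerate point whenever a single node does. Positivity of the Perron vectors ensures that the quadratic nonlinearity there cannot cancel. The same function $\Lambda$ explains why unequal row sums stabilize symmetric networks: nodes with more input acquire more inhibition.

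The results have limits. The horseshoes are not shown to be attractors, and the open sets of coupling strengths shrink as $\tau_2$ grows. The horseshoes have small amplitude, so the large excursions of mixed-mode chaos are not covered. The values $p=0.2$, $\tau_1=1$, $\tau_2=5$ simulated in \cite{NHCC} lie outside our hypotheses. Indeed, Theorem \ref{thSN}(b) shows that for these $p$ and $\tau_1$, chaos in a single node cannot shrink to the set point. A proof at those values, and a proof that chaotic attractors exist, remain open.

\begin{thebibliography}{99}
\bibitem{ACR} I. Al-Darabsah, S. A. Campbell and B. Rahman. Distributed delay and desynchronization in a brain network model. arXiv:2311.15329.
\bibitem{Chiba} H. Chiba. Periodic orbits and chaos in fast-slow systems with Bogdanov-Takens type fold points. \emph{J. Differential Equations} 250 (2011); arXiv:0812.1446.
\bibitem{Cohen} J. E. Cohen. Convexity of the dominant eigenvalue of an essentially nonnegative matrix. \emph{Proc. Amer. Math. Soc.} 81 (1981).
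\bibitem{Coppel} W. A. Coppel. \emph{Dichotomies in Stability Theory}. Springer, 1978.
\bibitem{Fen} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations} 31 (1979).
\bibitem{Hellyer} P. J. Hellyer, B. Jachs, C. Clopath and R. Leech. Local inhibitory plasticity tunes macroscopic brain dynamics and allows the emergence of functional brain networks. \emph{NeuroImage} 124 (2016).
\bibitem{IR} S. Ib\'a\~nez and J. A. Rodr\'iguez. Shil'nikov configurations in any generic unfolding of the nilpotent singularity of codimension three on $\mathbb R^3$. \emph{J. Differential Equations} 208 (2005).
\bibitem{NC} W. Nicola and S. A. Campbell. Normalized connectomes show increased synchronizability with age through their second largest eigenvalue. arXiv:2007.00079.
\bibitem{NHCC} W. Nicola, P. Hellyer, S. A. Campbell and C. Clopath. Chaos in homeostatically regulated neural systems. \emph{Chaos} 28 (2018); arXiv:1801.09997.
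\bibitem{Sprott} J. C. Sprott. Simplest dissipative chaotic flow. \emph{Phys. Lett. A} 228 (1997).
\bibitem{Terman} D. Terman. The transition from bursting to continuous spiking in excitable membrane models. \emph{J. Nonlinear Sci.} 2 (1992).
\bibitem{Van} A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. \emph{Dynamics Reported} 2 (1989).
\bibitem{Vogels} T. P. Vogels, H. Sprekeler, F. Zenke, C. Clopath and W. Gerstner. Inhibitory plasticity balances excitation and inhibition in sensory pathways and memory networks. \emph{Science} 334 (2011).
\bibitem{WH} S. Wiggins and P. Holmes. Homoclinic orbits in slowly varying oscillators. \emph{SIAM J. Math. Anal.} 18 (1987).
\bibitem{WC} H. R. Wilson and J. D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. \emph{Biophys. J.} 12 (1972).
\bibitem{Young} L.-S. Young. Entropy of continuous flows on compact 2-manifolds. \emph{Topology} 16 (1977).
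\bibitem{ZG} P. Zgliczy\'nski and M. Gidea. Covering relations for multidimensional dynamical systems. \emph{J. Differential Equations} 202 (2004).
\end{thebibliography}

\section*{Supplementary Material}

\section*{S1: The Horseshoe in the Reduced System}

This section proves Proposition \ref{prJerk}. The idea is that each trip around a homoclinic loop lowers $z$ by a fixed amount, while time spent near the saddle raises it.

\subsection*{The Loop and Its Splitting}
Write $\alpha_0=k\delta$, and take $(\delta,k,c)$ near $(0,\frac52,1)$ and $z$ near $1$. Put $b=\sqrt z$. For $\delta=0$, each plane of constant $z$ contains a saddle $(b,0)$ with eigenvalues $\pm\sqrt{2b}$. The saddle has the homoclinic loop
\[
x=b+\xi(t),\qquad \xi(t)=-3b\operatorname{sech}^2\big(t\sqrt{b/2}\big).
\]
Integration over $\mathbb R$ gives
\begin{equation}\label{ints}
\int\xi\,dt=-6\sqrt{2b},\qquad \int\xi^2dt=12b\sqrt{2b},\qquad \int\dot\xi^2dt=\tfrac{24}5b^2\sqrt{2b}.
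\end{equation}
The function $H=\frac23z^{3/2}-zx+\frac13x^3-\frac12y^2$ is zero on the loops and positive inside them. It vanishes, together with its gradient, on the curve of saddles. For every $\delta$,
\begin{equation}\label{Hdot}
\dot H=\delta\big[ky^2-(x-\sqrt z)(x-c)\big].
\end{equation}

By Fenichel's theorem \cite{Fen}, the curve of saddles and its local stable and unstable manifolds persist for small $\delta$ as locally invariant manifolds. They have any prescribed finite smoothness, jointly with the parameters. We straighten them while keeping $z$ as a coordinate. This gives coordinates $(U,V,z)$ on a small fixed box $|U|,|V|,|z-1|\le r_0$ in which
\begin{equation}\label{box}
\dot U=\lambda_+U,\qquad \dot V=-\lambda_-V,\qquad x=\sqrt z+O(|U|+|V|+\delta).
\end{equation}
The functions $\lambda_\pm$ are close to $\sqrt2$, so they lie in $[1,2]$. We choose signs so that the loop leaves along $U>0$ and returns along $V>0$. For $\delta=0$, $H$ is then $UV$ times a positive function.

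Let $\Sigma$ be a small piece of $\{V=r_0\}$ around $(U,z)=(0,1)$. The flow along the loop carries a point $(r_0,V,z)$, with $V$ and $z-1$ small, to a point $(\bar U,\bar z)$ of $\Sigma$. For $\delta=0$ it preserves $z$ and $H$. For small $\delta$ we may therefore use $(V,\bar z)$ as independent variables and write
\begin{equation}\label{glob}
\bar U=D(\bar z)+V\,\Theta(V,\bar z),
\end{equation}
where $\Theta$ is positive and bounded. Moreover $D=\delta\tilde D$, with $\tilde D$ of class $C^1$ in $(\bar z,\delta,k,c)$.

We compute $\tilde D$ at $\delta=0$. Follow the point $(D(z),z)\in\Sigma$ backward, and the point $(0,z)\in\Sigma$ forward, for time $\ln(1/\delta)$. By (\ref{box}), both orbits end within $O(\delta)$ of the curve of saddles, where $H=O(\delta^2)$. Along them the bracket in (\ref{Hdot}) is $O(\exp(-|t|)+\delta)$. On bounded time intervals they converge to the loop as $\delta\to0$. Hence $H(D(z),z)-H(0,z)=\delta\mathcal M+o(\delta)$ on $\Sigma$, where by (\ref{ints})
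\[
\mathcal M=\int\big[k\dot\xi^2-\xi^2-(b-c)\xi\big]dt=6\sqrt{2b}\,\big(\tfrac45kb^2-b-c\big).
\]
At $\delta=0$, $\tilde D$ is thus $\mathcal M$ divided by the positive function $\partial_UH$. At $(z,k,c)=(1,\frac52,1)$ it vanishes, and its derivatives in $z$ and in $k$ are positive.

For small $\sigma>0$ we now set
\[
\delta=\sigma^2,\qquad c=1-\sigma,\qquad z=1+6\sqrt2\,\sigma^2\zeta .
\]
The implicit function theorem gives $k=k(\sigma)\to\frac52$ with $D(1)=0$. For some constant $D_1>0$ we then have, uniformly for bounded $\zeta$ as $\sigma\to0$,
\begin{equation}\label{D}
D(z)=\sigma^4\zeta\,\big(D_1+o(1)\big).
\end{equation}

\subsection*{The Return Map}
Start on $\Sigma$ with $\exp(-100/\sigma)\le U\le\sigma^3$ and $|\zeta|\le2$. Over times $O(1/\sigma)$ the variable $z$ changes by $O(\sigma)$, so the orbit cannot leave the box through $|z-1|=r_0$. By (\ref{box}), it reaches $U=r_0$ after a time between $\frac12\ln(r_0/U)$ and $\ln(r_0/U)$. At that moment $0<V\le\sqrt{r_0U}$, where $U$ is the initial value. After a further bounded time it first returns to $\Sigma$, at a point $P(U,z)=(\bar U,\bar z)$. Let $t_*=O(1/\sigma)$ be the total time.

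For $0\le t\le t_*$, (\ref{box}) gives
\[
x-1=O\big(\exp(-t)+\exp(t-t_*)+|z-1|+\sigma^2\big).
\]
Since $z-1=O(\sigma)$, we get $\int_0^{t_*}|x-c|\,dt=O(1)$. This improves the bound on $z$ to $z-1=O(\sigma^2)$, so the last two terms contribute only $O(\sigma)$ to the integral of $x-1$. Near $t=0$ and $t=t_*$ the orbit converges to the two parts into which $\Sigma$ cuts the loop. Thus $\int_0^{t_*}(x-1)\,dt\to-6\sqrt2$, uniformly in the starting point. Integrating $\dot z=\sigma^2(x-1+\sigma)$ and using (\ref{glob}), we obtain
\begin{equation}\label{ret}
\bar\zeta=\zeta-1+\frac{\sigma t_*}{6\sqrt2}+o(1),\qquad 0<\bar U-D(\bar z)=O(\sqrt U).
\end{equation}

Consider the two sets
\begin{align*}
R_0&=\{\exp(-100/\sigma)\le U\le\sigma^{30},\ -\tfrac32\le\zeta\le\tfrac12\},\\
R_1&=\{\sigma^6\le\zeta\le\tfrac54,\ |U-D(z)|\le\sigma^{12}\}.
\end{align*}
For small $\sigma$, (\ref{D}) gives $\frac12D_1\sigma^{10}\le U\le\sigma^3$ on $R_1$. So the sets are disjoint and (\ref{ret}) holds on both. We check three crossings.

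\emph{The image of $R_0$ crosses $R_1$.} On the edge $U=\sigma^{30}$ we have $\sigma t_*\to0$, so $\bar\zeta\le-\frac12+o(1)$. On the edge $U=\exp(-100/\sigma)$ we have $\sigma t_*\ge50-o(1)$, so $\bar\zeta>3$. On all of $R_0$, $\bar U-D(\bar z)=O(\sigma^{15})$, which is smaller than $\sigma^{12}$.

\emph{The image of $R_0$ crosses $R_0$.} By (\ref{D}), the same two edges are mapped into $\bar U<0$ and $\bar U>\sigma^{30}$ respectively. If $0\le\bar U\le\sigma^{30}$, then $D(\bar z)=O(\sigma^{15})$, and so $\bar\zeta=O(\sigma^{11})$ lies in $(-\frac32,\frac12)$.

\emph{The image of $R_1$ crosses $R_0$.} On $R_1$ we have $\sigma t_*\to0$, so $\bar\zeta=\zeta-1+o(1)$ lies in $(-\frac32,\frac12)$. On the edge $\zeta=\sigma^6$ we have $U=O(\sigma^{10})$, so $\bar U=-\sigma^4(D_1+o(1))+O(\sigma^5)<0$. On the edge $\zeta=\frac54$ we have $\bar U>D(\bar z)=\frac14\sigma^4(D_1+o(1))>\sigma^{30}$.

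We now fix a small $\sigma$, and with it $\alpha_0,\delta,c$. Rescale $(U,\zeta)$ affinely to coordinates $(\xi^0,\upsilon^0)$, and $(\zeta,U-D(z))$ to coordinates $(\xi^1,\upsilon^1)$, so that $R_i=\{|\xi^i|,|\upsilon^i|\le1\}$. For each pair $ii'\in\{00,01,10\}$ we have found a sign $s_{ii'}$ such that, on $R_i$,
\begin{equation}\label{cover}
|\xi^i|=1\ \Longrightarrow\ s_{ii'}\,\xi^i\,(\xi^{i'}\!\circ P)>1,
\qquad
|\xi^{i'}\!\circ P|\le1\ \Longrightarrow\ |\upsilon^{i'}\!\circ P|<1 .
\end{equation}

\subsection*{Symbolic Dynamics and Persistence}
Let $\mathcal K$ be a ball whose interior contains the orbit segments from $R_0\cup R_1$ to their first return. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. The segments have bounded duration and meet $\Sigma$ transversally at both ends. By Gronwall's inequality, a small perturbation (\ref{pert}) has a continuous first return map on $(R_0\cup R_1)\times\mathbb B$. We again call it $P$. Its $\Sigma$ component and its return time are uniformly close to the unperturbed ones. By compactness, (\ref{cover}) still holds, for every $\chi\in\mathbb B$.

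During one return, $\chi$ changes by $O(\varepsilon)$ to a value $\bar\chi$. If $\varepsilon>0$, the vector field points into $\mathbb B$ on its boundary, so $\bar\chi\in\mathbb B$. If $\varepsilon<0$ and $|\chi(0)|=1$, then $\langle\dot\chi(t),\chi(0)\rangle>0$ throughout the return, so $\langle\bar\chi,\chi(0)\rangle>1$.

Let $(i_l)$ be a periodic sequence without consecutive $1$s, with $l$ taken modulo the period. Consider points $(\xi_l,\upsilon_l,\chi_l)\in R_{i_l}\times\mathbb B$. Let $(\bar\xi_l,\bar\upsilon_l,\bar\chi_l)$ be their images under $P$, written in the coordinates of $R_{i_{l+1}}$. Let $\pi$ denote the nearest-point projection onto $[-1,1]$ or $\mathbb B$. We define a continuous self-map of $\prod_l(R_{i_l}\times\mathbb B)$ by
\[
\xi_l\mapsto\pi\big(\xi_l-s_{i_li_{l+1}}(\bar\xi_l-\xi_{l+1})\big),\qquad
\upsilon_l\mapsto\pi(\bar\upsilon_{l-1}),\qquad
\chi_l\mapsto\begin{cases}\bar\chi_{l-1},&\varepsilon>0,\\ \pi(\chi_l-\bar\chi_l+\chi_{l+1}),&\varepsilon<0.\end{cases}
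\]
By Brouwer's theorem it has a fixed point.

Suppose that $|\xi_l|=1$ at the fixed point. By (\ref{cover}), the argument of the first $\pi$, multiplied by $\xi_l$, is less than $1$. It therefore cannot project to $\xi_l$. So $|\xi_l|<1$, the projection is inactive, and $\bar\xi_l=\xi_{l+1}$. The second part of (\ref{cover}) now gives $\bar\upsilon_l=\upsilon_{l+1}$. Finally $\bar\chi_l=\chi_{l+1}$. This is immediate for $\varepsilon>0$. For $\varepsilon<0$ it follows as for $\xi_l$, since $|\chi_l|=1$ would give $\langle\bar\chi_l,\chi_l\rangle>1$. The fixed point is thus a periodic orbit with itinerary $(i_l)$.

Let $\Omega$ be the set of points whose full $P$-orbit stays in $(R_0\cup R_1)\times\mathbb B$ and has an itinerary without consecutive $1$s. This set is compact, and the itinerary map is continuous. Its image is closed and contains the periodic sequences, which are dense. So the itinerary map is onto, and the orbits through $\Omega$ form a horseshoe. \hfill$\square$

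\section*{S2: Center Manifold Reduction of the $N$-Node System}

This section proves Proposition \ref{prRed}. Choose $\theta_0$ with $\kappa(\theta_0)=\kappa_0$ and $\kappa'(\theta_0)>0$. We can then use $\mu=(w,\kappa,d)$ as the parameters of (\ref{shift}) near $\mu_0=(w_0(\kappa_0),\kappa_0,0)$. With $u$ and $v$ evaluated at the current value of $\kappa$, define the following functions of the state:
\[
X=u^Tj,\qquad Y=X',\qquad Z=u^Tq,\qquad q_\perp=q-Zv\in u^\perp .
\]
We identify $u^\perp$ with $\mathbb R^{N-1}$ by a basis that depends smoothly on $\kappa$. At $\mu_0$, the eigenvalues of $G=K_\perp^{-1}$ have positive real part. We can therefore choose the basis so that $\langle G\chi,\chi\rangle>0$ for $\chi\neq0$.

\subsection*{The Center Space}
At $\mu_0$, equation (\ref{char}) reads $\lambda^N\det Q=0$, so the center space has dimension $N+2$. Since $C=\tau_1+K-B$, we have $u^TCv=\tau_1-T(\kappa_0)=0$. We can thus define $v_1,v_2\in u^\perp$ and $m\in\mathbb R$ by
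\[
Kv_1=-Cv,\qquad m=\tau_1+u^TCv_1,\qquad Kv_2=(m-\tau_1)v-Cv_1 .
\]
For any polynomial $X(t)$ of degree at most two and any constant $q_\perp\in u^\perp$, the functions
\begin{equation}\label{center}
j=Xv+X'v_1+X''v_2-Gq_\perp,\qquad e=j+j',\qquad q=-mX''v+q_\perp
\end{equation}
solve the linearized equations. They form an $(N+2)$-dimensional space of polynomial solutions, which must be the center space.

If $m$ were zero, $\tau_1j''+Cj'+Kj=0$ would have three independent polynomial solutions. This is impossible, because zero is only a double root of $\det Q$. So $m\ne0$. Since $Z=-mX''$, the functions $(X,Y,Z,q_\perp)$ are coordinates on the center space.

The center manifold theorem with parameters \cite{Van} gives a locally invariant manifold for each $\mu$ near $\mu_0$. It is of class $C^5$ jointly with $\mu$, is tangent to the center space at $\mu_0$, and contains all equilibria near the origin. We use $(X,Y,Z,q_\perp)$ as coordinates on it.

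\subsection*{The Coefficients of the Reduced Equation}
On the center manifold, $X'=Y$ exactly. For $d=0$, the linear part of $Y'$ has the form
\[
-\beta X-\alpha Y-\nu Z,
\]
with coefficients that depend smoothly on $(w,\kappa)$. To see that $q_\perp$ is absent, consider the vector $e=j=-K_\perp^{-1}q_\perp$, $q=q_\perp$. It lies in the kernel of the Jacobian. It is therefore tangent to the manifold, whose tangent space at the origin is the invariant subspace of the $N+2$ small eigenvalues. Its coordinates are $(0,0,0,q_\perp)$, which proves the claim. At $\mu_0$, (\ref{center}) gives $\alpha=\beta=0$ and $\nu=1/m$.

The two roots of $\lambda^2+\alpha\lambda+\beta$ are the small roots of $\det Q$, and hence of the function $f$ in (\ref{f}). By the Weierstrass preparation theorem, $f$ is this quadratic times a nonvanishing analytic function. So $(w,\kappa)\mapsto(\beta,\alpha)$ has an invertible derivative at $\mu_0$ if $(w,\kappa)\mapsto(f(0),f'(0))$ does. The latter derivative is invertible: we have $\partial_wf(0)=-\Lambda\ne0$, and along the curve $f(0)=0$ we have $f'(0)=\tau_1-T(\kappa)$ with $T'(\kappa_0)\neq0$. Thus $\alpha$ and $\beta$ can be given any small values.

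Let $\Gamma$ be the coefficient of $X^2$ in $Y'$ at $\mu_0$. We find it from the curve of equilibria of (\ref{shift}) on which $j=Xv$. Along this curve
\[
e=Xv+c_2X^2v^2+O(X^3),\qquad h=e-c_1e^2+O(X^3).
\]
Solving the definition of $h$ for $q$ and using $Kv=0$, we get
\[
q=X^2\big[c_1v^2+c_2(wL-1)v^2\big]+O(X^3).
\]
Since $u^TK=0$, we have $u^T(wL-1)=u^TB$. Therefore
\[
Z=\gamma X^2+O(X^3),\qquad \gamma=\sum_{k=1}^Nu_kv_k^2\,(c_1+c_2B_{kk})>0 .
\]
These equilibria lie on the center manifold and satisfy $Y=Y'=0$ and $q_\perp=O(X^2)$. Hence $\Gamma=\gamma/m\ne0$.

\subsection*{Rescaling}
Take $\alpha_0,\delta,c$ from Proposition \ref{prJerk}. For large $\tau_2$, define the real number $\eta$ by
\[
m\delta\eta^3=g\,\phi(\theta_0p)^2/\tau_2 .
\]
It has the sign of $m$, and $|\eta|$ is proportional to $\tau_2^{-1/3}$. Consider the nonempty open set of $(w,\kappa)$ on which
\[
|\alpha-\alpha_0\eta|<\eta^2,\qquad |\beta+2c\eta^2|<|\eta|^3 .
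\]
On this set $\mu-\mu_0=O(\eta)$ and $d=m\delta\eta^3(1+O(\eta))$. We substitute
\[
X=\frac{\eta^2}{\Gamma}(x-c),\qquad Y=\frac{\eta^3}{\Gamma}y,\qquad Z=\frac{m\eta^4}{\Gamma}(z-c^2),\qquad q_\perp=|\eta|^{5/2}\chi,
\]
and keep $(x,y,z,\chi)$ in a bounded set.

In $Y'$, the dependence of the linear part on $d$ contributes $O(\eta^5)$. So does the dependence on $\mu$ of $\nu$ and of the quadratic coefficients. Every nonlinear term other than $X^2$ is $O(|\eta|^{9/2})$, the largest being $Xq_\perp$. Hence
\[
Y'=2c\eta^2X-\alpha_0\eta Y-Z/m+\Gamma X^2+O(|\eta|^{9/2}).
\]
By (\ref{center}), on the manifold we have $e=Xv-Gq_\perp+O(\eta^3)$ and $j=O(\eta^2)$. The last equation of (\ref{shift}) then gives
\[
Z'=d\big(X+O(\eta^3)\big),\qquad q_\perp'=d\big(-Gq_\perp+O(\eta^3)\big).
\]
Let a dot denote the derivative with respect to $\eta t$. Since $(x-c)^2+2c(x-c)+c^2=x^2$, these equations become
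\[
(\dot x,\dot y,\dot z)=J(x,y,z)+O(|\eta|^{1/2}),\qquad
\dot\chi=\frac d\eta\big(-G\chi+O(|\eta|^{1/2})\big).
\]
This is (\ref{pert}) with $\varepsilon=d/\eta=O(\eta^2)$, so Proposition \ref{prJerk} gives a horseshoe once $\tau_2$ is large. If $m<0$ the rescaling reverses time, which does not affect the conclusion. In the original variables the horseshoe lies within $O(\eta^2)=O(\tau_2^{-2/3})$ of $\xb$. Its return times are $O(1/|\eta|)=O(\tau_2^{1/3})$, which gives the entropy bound. \hfill$\square$

\end{document}
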